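# The first collective domains of region graph belief propagation: An exact $1/\ln L$ law for the Edwards–Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the square-lattice Edwards–Anderson model, the paramagnetic solution of region graph belief propagation (rgBP) loses stability at a temperature that drifts upward with the lattice side $L$. We determine this drift to leading order. We assume zero field, independent $\pm1$ couplings, periodic boundary conditions and square regions of any fixed side $n$, and we study the paramagnetic solution reached from uniform messages. Its threshold is shown to be $T_c^{(n)}-(b+o(1))/\log_2L$ in probability, where $T_c^{(n)}$ is the rgBP threshold of the ferromagnet and $b$ is given by an exact formula. The marginal modes concentrate on one or more almost unfrustrated discs and have a Bessel profile there. For symmetric couplings each disc contains about $2\log_2L$ plaquettes, whatever the value of $n$. The main tool is a comparison between the linearized rgBP equations of the spin glass and of the ferromagnet, which is strict at every frustrated plaquette.

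## 1 Introduction

Message passing gives a mean-field description of a single sample of a spin glass. On a finite-dimensional lattice the description is improved by treating short loops exactly inside regions [1, 2]. The same idea is now used to contract tensor networks [3, 4]. These approximations can break the spin-flip symmetry while the true system is still paramagnetic, so one needs to know when and where this happens.

Zhou and Wang [1] studied the rgBP equation with $n\times n$ square regions. For the $\pm J$ Edwards–Anderson (EA) model at $n=1,2$, they fitted the instability temperature of the paramagnetic solution by a curve $a-b/\log_2L$. They saw that the instability begins in small collective domains, and they attributed these to weakly frustrated patches. They also noted that their scaling differs from that reported in [5]. Further numerical work on such localized solutions is found in [6]. Here we ask what the two fitting parameters are as $L\to\infty$, and what the first collective domains look like.

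The role of rare ordered patches goes back to Lifshitz [7] and Griffiths [8], and was discussed for spin glasses in [9, 10]. For a random walk among traps there is a sharp theory, in which the optimal patch is a ball [11–14]. For hopping in a random magnetic flux the Lifshitz exponent was obtained in [15]. Our coarse-graining step follows the ideas of [11–13]. At $n=1$ the linearized equation reduces to a signed adjacency matrix, and our problem is close to these works.

For $n\ge2$ this reduction is not available. The linearized equation is matrix-valued and not self-adjoint. Its coefficients solve a nonlinear equation involving the whole sample. Frustration also acts in two ways: a plaquette inside a region changes the effective couplings, while a plaquette between four square regions acts only through interference. We handle both effects by applying Ginibre's duplicated spins [16] to the linearized equation.

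The result is an exact asymptotic law for every fixed $n$. The parameter $a$ is the ferromagnetic rgBP threshold. The parameter $b$ is determined by a stiffness of the ferromagnetic rgBP equation, the first zero of a Bessel function, and Onsager's free energy at a temperature set by the coupling distribution. We are not aware of an earlier determination of $b$ or of the limiting domain shape.

Section 2 defines the model and states the two theorems. Section 3 compares the spin glass with the ferromagnet, and Section 4 proves the theorems. Section 5 evaluates $b$ at $n=1,2$, and Section 6 lists some open problems. Three appendices contain the remaining derivations.

## 2 The Model and the Main Results

### 2.1 The region graph belief-propagation equation

Consider the energy $-\sum J_{ij}\sigma_i\sigma_j$ on a periodic square lattice whose side $L$ is a multiple of $n$. The couplings are independent, equal to $-1$ with probability $p\in(0,1)$ and to $+1$ otherwise. The case studied in [1] is $p=1/2$. Constants $C,c>0$ may depend on $n$ and $p$.

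The square regions of [1] are disjoint $n\times n$ *blocks* $x,y,\dots$, which again form a square lattice. A plaquette is frustrated if the product of its couplings is $-1$. We call a block *frustrated* if it contains the lower left vertex of a frustrated plaquette, and we write $\mathcal F$ for the set of such blocks.

For a directed edge $e=(x\to y)$ of the block lattice, let $\bar e$ be its reverse. The side of $x$ facing $y$ is the *rod* $e$, with spins $\sigma_e$. Let $\psi_x$ be the Boltzmann factor of the couplings inside $x$. Let $\psi_e$ be that of the $n$ couplings between $x$ and $y$, which we call a *stripe*. Write $f\prec e$ if $f$ points to $x$ and $f\ne\bar e$. In terms of the square-to-rod messages alone, the rgBP equation of [1] is

$$
\nu_e(\sigma_e)=\frac1{z_e}\sum_{\sigma_x\setminus\sigma_e}\psi_x(\sigma_x)\prod_{f\prec e}\Big[\sum_{\sigma_f}\psi_f(\sigma_f,\sigma_{\bar f})\,\nu_f(\sigma_f)\Big],\tag{1}
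$$

where $z_e$ normalizes $\nu_e$. At $n=1$ this is conventional belief propagation.

The *paramagnetic solution* is the limit of the parallel iteration of (1) from uniform messages. It is even under the spin flip. At this solution, freeze $z_e$ and all incoming messages except $\nu_f$. The right side of (1) is then a linear map $W_{ef}$ of $\nu_f$. A field perturbation is a family of odd functions $v_e(\sigma_e)$, and it evolves by

$$
(Mv)_e=\sum_{f\prec e}W_{ef}v_f .\tag{2}
$$

The solution is *stable* if the spectral radius of $M$ is less than $1$. For a path $\gamma=(e_0\prec\dots\prec e_r)$ we write $W_\gamma=W_{e_re_{r-1}}\cdots W_{e_1e_0}$.

### 2.2 The ferromagnetic reference system

A superscript F refers to $J\equiv1$, whose spins we denote by $\tau$. Put $\tau_A=\prod_{i\in A}\tau_i$. Every factor in (1) then has non-negative coefficients in the basis $\tau_A$ and a positive constant term. Since a block is connected, $W^{\rm F}_{ef}$ has strictly positive entries in the basis $\{\tau_A:|A|\text{ odd}\}$.

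Label an edge by its initial block and its direction $d$. The Fourier transform $\hat M(k)$ of $M^{\rm F}$ has blocks $W^{\rm F}_{dd'}e^{-ik\cdot d'}$ for $d'\ne-d$. The matrix $\hat M(0)$ is primitive. Let $\rho(\beta)$ be its Perron root and $\phi$ its positive left eigenvector, so that

$$
\sum_{e\succ f}(W^{\rm F}_{ef})^{\top}\phi_e=\rho\,\phi_f .\tag{3}
$$

Let $\Lambda(k,\beta)$ be the eigenvalue that continues $\rho$ to small $k$.

**Lemma 1.** *There are $0<\beta_n<\beta_+$ with the following properties.*

*(a) For $\beta\le\beta_+$ and every choice of signs, on the torus or on $\mathbb Z^2$, the paramagnetic solution exists. Each message is within $Ce^{-cr}$ of its $r$-th iterate.*

*(b) On $(0,\beta_+]$ the functions $\nu^{\rm F}$ and $\rho$ are analytic, $\rho'>0$, and $\rho(\beta_n)=1$.*

*(c) The spectral radius of $\hat M(k)$ is less than $\rho$ unless $k=0$ or $(\pi,\pi)$ modulo $2\pi$. There is $D>0$ such that $\ln\Lambda=\ln\rho(\beta)-(D+o(1))|k|^2$ as $(k,\beta)\to(0,\beta_n)$.*

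The proof is in Appendix A. The temperature $T_c^{(n)}=1/\beta_n$ is the ferromagnetic threshold studied in [1]. We define the stiffness

$$
\kappa_n=n^2D/\rho'(\beta_n).\tag{4}
$$

### 2.3 The threshold and the first domains

Let $j_0\approx2.4048$ be the first zero of the Bessel function $\mathrm J_0$. Put $\Phi(y)=\mathrm J_0(j_0|y|)$ for $|y|<1$ and $\Phi(y)=0$ otherwise. With $\omega=1-2p$, put

$$
s(p)=\ln2-\frac1{8\pi^2}\int_{[-\pi,\pi]^2}\ln\!\big[(1+\omega^2)^2-2\omega(1-\omega^2)(\cos k_1+\cos k_2)\big]\,dk .\tag{5}
$$

This number is positive, and $s(1/2)=\ln2$. Define a radius $R$, measured in blocks, by

$$
\pi n^2R^2\,s(p)=2\ln L .\tag{6}
$$

Let $\beta^*(L)=1/T^*(L)$ be the smallest $\beta\le\beta_+$ at which the paramagnetic solution of the sample is not stable. Set $\beta^*(L)=\beta_+$ if there is none.

**Theorem 1.** *Fix $n\ge1$ and $p\in(0,1)$. As $L\to\infty$,*

$$
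\big(T_c^{(n)}-T^*(L)\big)\log_2L\ \longrightarrow\ b=\frac{\pi j_0^2}{2}\,\frac{s(p)}{\ln2}\,\kappa_n\,\big(T_c^{(n)}\big)^2\qquad\text{in probability.}\tag{7}
$$

**Theorem 2.** *Fix $n$, $p$ and $\varepsilon>0$. The following holds with probability tending to one. Let $v$ be any eigenvector of $M$ at $\beta^*(L)$ with eigenvalue of modulus one. Let $a(x)$ be the Euclidean norm of its four components leaving block $x$. Then there are disjoint discs of radius $R$, with centres $y_j$, and numbers $c_j>0$ such that*

$$
\sum_x\Big[a(x)-\sum_jc_j\,\Phi\Big(\frac{x-y_j}R\Big)\Big]^2\le\varepsilon\sum_xa(x)^2 .\tag{8}
$$

*In each disc the fraction of frustrated blocks is at most $\varepsilon$.*

### 2.4 A brief summary of the known results used

Besides Perron–Frobenius theory and the FKG inequality for the random-cluster model [17], we use four results.

- **(K1) Griffiths–Ginibre inequalities [16].** In zero field, if the couplings satisfy $|K_{ij}|\le K'_{ij}$, then $|\langle\sigma_A\rangle_K|\le\langle\sigma_A\rangle_{K'}$. In a ferromagnet, $\langle\sigma_A\sigma_B\rangle\ge\langle\sigma_A\rangle\langle\sigma_B\rangle$.
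- **(K2) Pfaffian formula [18].** Take a zero-field planar Ising model with arbitrary real couplings. The correlation of an even number of spins, listed in cyclic order on the outer face, is the Pfaffian of their pair correlations.
- **(K3) Onsager's formula [19].** For growing rectangles or discs of $N$ plaquettes, $\sum_\Gamma\omega^{|\Gamma|}=e^{(\ln2-s(p)+o(1))N}$. The sum is over edge sets with all degrees even.
- **(K4) Quantitative Faber–Krahn inequality [20].** The first Dirichlet eigenvalue of an open planar set $\Omega$ of finite area satisfies $|\Omega|\lambda_1(\Omega)\ge\pi j_0^2+c\inf_B(|\Omega\triangle B|/|\Omega|)^2$. The infimum is over discs of area $|\Omega|$.

## 3 Comparison with the Ferromagnet

In this section the signs are arbitrary and $0<\beta\le\beta_+$. The bracket $\langle g,g'\rangle$ is the sum of $gg'$ over configurations, and $|v|_2$ is the Euclidean norm.

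### 3.1 Introducing duplicated spins

Let $\bar\nu_e(\sigma_e)$ be proportional to $\sum_{\sigma_{\bar e}}\psi_e\nu_{\bar e}$, normalized by $\langle\bar\nu_e,\nu_e\rangle=1$. Equation (1), applied to $e$ and to $\bar f$, gives

$$
W_{ef}\nu_f=\nu_e,\qquad W_{ef}^\top\bar\nu_e=\bar\nu_f .\tag{9}
$$

The values of $\nu_e$, $\bar\nu_e$ and of the kernel $W_{ef}$ are bounded above and away from zero, uniformly in the signs.

Take spins $\sigma$ for the spin glass and $\tau$ for the ferromagnet, and put $\eta_i=\sigma_i\tau_i$. A function of both copies has a unique expansion

$$
V=\sum_A\hat V(\eta,A)\,\tau_A .
$$

We call $(\eta,A)$ a *state*. The corresponding basis functions are orthogonal and have equal norms. Let $\mathcal K$ be the cone of functions with $\hat V\ge0$, and let $|V|$ be the function with coefficients $|\hat V|$.

The cone is closed under products, limits and summation over a pair $(\sigma_i,\tau_i)$. It contains

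$$
e^{\beta J_{ij}\sigma_i\sigma_j}\,e^{\beta\tau_i\tau_j}=e^{\beta(1+J_{ij}\eta_i\eta_j)\tau_i\tau_j}.\tag{10}
$$

Induction along the iteration of (1) gives $\nu_e\otimes\nu^{\rm F}_e\in\mathcal K$. Hence $\mathbb W_{ef}=W_{ef}\otimes W^{\rm F}_{ef}$ has non-negative entries between states. These entries are unchanged when $\eta$ is reversed in both states.

Put $\Theta_e=\bar\nu_e\otimes\phi_e$. We claim that, for some $c_0>0$,

$$
c_0\,\Theta_f=\lim_{r\to\infty}\rho^{-r}\sum_\gamma\mathbb W_\gamma^\top\Big(1\otimes\sum_i\tau_i\Big),\tag{11}
$$

where $\gamma$ runs over paths of length $r$ from $f$, and $i$ runs over the last rod.

By (9), the kernels $\bar\nu_e(\sigma')W_{ef}(\sigma',\sigma)/\bar\nu_f(\sigma)$ are Markov kernels. Their entries are bounded below, and they carry the distribution $\bar\nu_f\nu_f$ to $\bar\nu_e\nu_e$. Such a chain forgets its starting point at a uniform exponential rate. Applying this to the observable $1/\bar\nu_{e_r}$ gives $W_\gamma^\top1\to\bar\nu_f$, uniformly in $\gamma$. The vectors $\rho^{-r}(W^{\rm F}_\gamma)^\top\sum_i\tau_i$ have non-negative coefficients, and their sum tends to $c_0\phi_f$ by the Perron–Frobenius theorem. This proves (11). In particular $\Theta_f\in\mathcal K$.

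### 3.2 A norm in which the ferromagnet dominates

For a complex odd function $v$ on rod $e$, define

$$
\|v\|_e=\big\langle\Theta_e,\ |v\otimes\nu^{\rm F}_e|\big\rangle .\tag{12}
$$

**Lemma 2.** *This norm is equivalent to $|v|_2$, uniformly in the signs and locally uniformly in $\beta$. For each odd $v$ on rod $f$ there is an odd $w$ with $|w|_2\le C|v|_2$ and $\langle\phi_f,w\rangle=\|v\|_f$, such that every path $\gamma$ from $f$ to an edge $e$ satisfies*

$$
\|W_\gamma v\|_e\le\langle\phi_e,W^{\rm F}_\gamma w\rangle .\tag{13}
$$

*Proof.* Since $\Theta_e\in\mathcal K$, formula (12) defines a seminorm, bounded by $C|v|_2$. Multiplying $\Theta_e$ by $\eta_B$ changes only the signs of its coefficients. Therefore

$$
\|v\|_e\ge|\langle\bar\nu_e\sigma_B,v\rangle|\,\langle\phi_e\tau_B,\nu^{\rm F}_e\rangle .
$$

For $|B|$ odd, the last factor is at least the coefficient of $\tau_B$ in $\phi_e$, which is positive. The numbers $\langle\bar\nu_e\sigma_B,v\rangle$ determine the odd function $\bar\nu_ev$. Thus $\|v\|_e\ge c|v|_2$.

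Now put $V=v\otimes\nu^{\rm F}_f$ and $w(\tau)=\sum_\sigma\bar\nu_f(\sigma)|V|(\sigma,\tau)$. Only odd sets $A$ occur in $V$, so $w$ is odd. By (9), $\mathbb W_\gamma V=W_\gamma v\otimes\nu_e^{\rm F}$, and so

$$
\|W_\gamma v\|_e=\langle\Theta_e,|\mathbb W_\gamma V|\rangle\le\langle\Theta_e,\mathbb W_\gamma|V|\rangle=\langle\phi_e,W^{\rm F}_\gamma w\rangle .\qquad\square
$$

Summing (13) over the paths of length $r$ from $f$, and using (3), gives

$$
\sum_e\|(M^r)_{ef}v\|_e\le\rho^r\|v\|_f .\tag{14}
$$

The spectral radius of $M$ is therefore at most $\rho$. Every sample is stable for $\beta<\beta_n$.

### 3.3 Loss at a frustrated plaquette

**Lemma 3.** *There are $r_0$ and $c>0$ such that, for $\beta$ close to $\beta_n$, large $L$ and every edge $f$ leaving a frustrated block,*

$$
\sum_e\|(M^{r_0})_{ef}v\|_e\le(1-c)\|v\|_f\qquad\text{for all odd }v.\tag{15}
$$

*Proof.* By periodic extension it suffices to work on $\mathbb Z^2$, with $f$ leaving the block at the origin. Let $Q_r$ be the left side of (14) divided by $\|v\|_f$. By Lemma 1, it is continuous in $\beta$, in $v\ne0$, and in $J$ for the product topology. At $\beta_n$ it is non-increasing in $r$, by (14). The pairs $(J,v)$ with the origin block frustrated and $|v|_2=1$ form a compact set. It is thus enough to show that, at $\beta_n$, each such pair has $Q_r<1$ for some $r$.

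Put $V=v\otimes\nu_f^{\rm F}$. Let $\mathbb M^r_{ef}$ be the sum of $\mathbb W_\gamma$ over paths of length $r$ from $f$ to $e$. Then

$$
(1-Q_r)\|v\|_f=\sum_e\big\langle\Theta_e,\ \mathbb M^r_{ef}|V|-|\mathbb M^r_{ef}V|\big\rangle .\tag{16}
$$

Say that one state *leads to* another if the corresponding entry of $\mathbb M^r$ is positive. Since $v$ is odd, $\hat V(-\eta,A)=-\hat V(\eta,A)$. Hence (16) is positive if two states $(\pm\eta^0,A)$ with $\hat V\ne0$ lead, in equally many steps, to a common state with $\hat\Theta_e>0$. We construct such states in three steps.

First, $\langle\Theta_f,|V|\rangle>0$. By (11), some state $(\eta^0,A)$ with $\hat V\ne0$ leads to a one-point state $(\eta^1,\{i\})$ on some rod $e_1$. Then $(-\eta^0,A)$ leads to $(-\eta^1,\{i\})$.

Second, let $\pi$ be a lattice path from $i$ whose first step crosses the stripe of $e_1$. Suppose that it follows a non-backtracking sequence of blocks and is self-avoiding during each visit to a block. Suppose also that it crosses its last block in a straight line and ends at a vertex $j$ of the far rod $e$. Then $(\eta^1,\{i\})$ leads to every state $(\eta,\{j\})$ on $e$ with

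$$
\eta_j=\eta^1_i\prod_{(kl)\in\pi}J_{kl}.
$$

Indeed, different visits have separate summation variables, so we can choose $\eta$ along $\pi$ with $J_{kl}\eta_k\eta_l=1$ on each of its edges. On these edges take the term $\sinh(2\beta)\tau_k\tau_l$ of (10). In every other factor take the constant term. This contribution is positive, and all others are non-negative.

Third, choose such a path that reaches the lower left corner of a frustrated plaquette by a long horizontal run from the left. Continue it to the upper right corner in each of the two shortest ways, and then to the right through one further block. The two paths cross equally many stripes and end at the same vertex $j$ of the same rod $e$. Their products of couplings are opposite. So every state $(\eta,\{j\})$ on $e$ is reached from both $(\eta^1,\{i\})$ and $(-\eta^1,\{i\})$.

Finally, $\sum_\eta\hat\Theta_e(\eta,\{j\})$ equals $\sum_\sigma\bar\nu_e(\sigma)$ times the coefficient of $\tau_j$ in $\phi_e$. It is positive, so one of these states has $\hat\Theta_e>0$. $\square$

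## 4 Rare Unfrustrated Domains and the Threshold

In Sections 4.1–4.3, continuum lengths and integrals are measured in units of $R$ blocks. A function of blocks is regarded as piecewise constant.

### 4.1 Statistics of frustration

Take a simply connected union of $N$ plaquettes, and prescribe the product $\epsilon_P$ of the couplings around each plaquette $P$. Expanding the indicator of this pattern gives its probability as

$$
2^{-N}\sum_S\omega^{|\partial S|}\prod_{P\in S}\epsilon_P ,
$$

where $S$ runs over sets of plaquettes. This is the known relation between frustration statistics and Ising partition functions [21]. Each $|\partial S|$ is even, so the unfrustrated pattern is a most likely one. By (K3) its probability is $e^{-(s(p)+o(1))N}$ for growing rectangles and discs.

Fix a small $\delta>0$. By (6), a disc of radius $1-\delta$ is unfrustrated with probability $L^{-2(1-\delta)^2+o(1)}$. There are $L^{2-o(1)}$ such discs with no common edge. So the following holds with probability tending to one.

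> **(G1)** Some disc of radius $1-\delta$ contains no frustrated plaquette.

Next tile the torus by rectangular boxes of blocks, with sides between $\delta$ and $2\delta$. Call a box *clean* if less than a fraction $\delta$ of its blocks is frustrated, and *dirty* otherwise. In a clean box, the $N$ plaquettes with all their vertices in the box show one of at most $e^{C\delta\ln(1/\delta)N}$ patterns. These patterns are independent for different boxes.

For large $L$, a given family of boxes of total area $\mathcal A$ is therefore clean with probability at most $L^{-(2-C\delta\ln(1/\delta))\mathcal A/\pi}$. At most $C_\delta L^2$ families consist of boxes meeting a common square of side $2/\delta$. A union bound gives the next property with probability tending to one, for some $\epsilon(\delta)$ that vanishes as $\delta\to0$.

> **(G2)** The clean boxes meeting any square of side $2/\delta$ have total area at most $\pi+\epsilon(\delta)$.

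### 4.2 Unstable modes vary slowly and avoid frustration

**Lemma 4.** *Fix $E>0$. Suppose that $0\le R^2\ln\rho(\beta)\le DE$ and that $Mv=\lambda v$ with $|\lambda|\ge1$. Let $u(x)$ be the sum of $\|v_e\|_e$ over the four edges leaving $x$, normalized by $\int u^2=1$. Then there is a Lipschitz function $U\ge0$ with*

$$
\int(U-u)^2=o(1),\qquad\int|\nabla U|^2\le E+o(1),\qquad\int_{\mathcal F}u^2=o(1).\tag{17}
$$

*The Euclidean amplitude satisfies $\int(a-c_1u)^2=o(1)$ for a constant $c_1>0$. All errors are uniform in the signs, $\beta$ and $v$ as $L\to\infty$.*

*Proof.* Apply Lemma 2 to each $v_f$. This gives a family $w$ with $u=\phi^\top w$ and $\int|w|_2^2\le C$, such that

$$
u\le\phi^\top(M^{\rm F})^rw\qquad\text{for every }r.\tag{18}
$$

Fix $t>0$ and take $r=\lfloor tR^2/D\rfloor$. Uniformly in $k\in[-\pi,\pi]^2$,

$$
\tfrac12\phi^\top\big[\hat M(k)^r+\hat M(k)^{r+1}\big]=\rho^re^{-tR^2|k|^2}\phi^\top+o(1).\tag{19}
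$$

This follows from Lemma 1(c) in three ranges of $k$.

- Near $0$, $\hat M^r=\Lambda^rP(k)+O(e^{-cr})$, where $P(k)$ is the spectral projection. Here $\phi^\top P(k)=\phi^\top+O(|k|)$ and $|\Lambda|^r\le Ce^{-cr|k|^2}$.
- Near $(\pi,\pi)$, use $\hat M(k+(\pi,\pi))=-\hat M(k)$. The average acquires the factor $1-\Lambda=O(|k|^2+R^{-2})$.
- Elsewhere both powers are exponentially small.

Let $\mu$ be the distribution of $q=Rk$ under the normalized weights $|\hat u(k)|^2$. Average (18) over $r$ and $r+1$, multiply by $u$ and integrate. Since $\rho^r\le e^{tE}$, we get

$$
\int\big(1-e^{-t|q|^2}\big)\,d\mu\le1-e^{-tE}+o(1).
$$

For any $K>0$ the integrand is at least $\min(|q|^2,K)(1-e^{-tK})/K$. Letting $t\to0$ after $L\to\infty$ gives

$$
\int\min(|q|^2,K)\,d\mu\le E+o(1).\tag{20}
$$

This remains true when $K$ grows slowly enough with $L$. Keep the Fourier modes of $u$ with $|q|^2\le K$, and let $U$ be the absolute value of the resulting trigonometric polynomial. The first two claims of (17) follow. Equation (20) also shows that shifting $u$ by a fixed number of blocks changes it by $o(1)$ in $L^2$.

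For the third claim, start from $\|v_e\|_e\le\sum_f\|(M^{r_0})_{ef}v_f\|_e$. Multiply by the value of $u$ at the initial block of $e$ and sum. Replacing this value by the one at the initial block of $f$ costs $o(1)$, by the shift estimate. Equations (14) and (15) then give

$$
1\le\rho^{r_0}\int_{\mathcal F^c}u^2+(1-c)\int_{\mathcal F}u^2+o(1).
$$

Since $\rho\to1$, the third claim follows.

For the amplitude, pick a block $x$ with probability proportional to $u(x)^2$. For each fixed lattice vector $z$, the estimates above give $u(x+z)/u(x)\to1$ in probability, and $x+z\notin\mathcal F$ with probability tending to one. Consider any sequence of samples and blocks along which both properties hold for all $z$. After a gauge transformation, each subsequential local limit of $v/u(x)$ is a bounded solution of $M^{\rm F}v=\lambda v$ on $\mathbb Z^2$. In the limit $\beta=\beta_n$, $|\lambda|=1$ and $u\equiv1$.

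By Lemma 1(c), the Fourier transform of this solution is supported at a single point, $0$ or $(\pi,\pi)$. Being bounded, the solution is a multiple of the right Perron vector, possibly with alternating signs. Hence $a(x)/u(x)$ tends in probability to a constant $c_1$. This ratio is bounded by Lemma 2, which proves the last claim. $\square$

### 4.3 Stability above the threshold and the shape of the modes

We use the following consequence of (K4), proved in Appendix B.

**Lemma 5.** *Let $g_m\ge0$ be compactly supported Lipschitz functions on $\mathbb R^2$ with $\int g_m^2=1$. Suppose that $|\Omega_m|\le\pi+o(1)$ and $\int_{\Omega_m^c}g_m^2\to0$. Then $\liminf\int|\nabla g_m|^2\ge j_0^2$. If $\int|\nabla g_m|^2\to j_0^2$, then after translations $g_m$ converges in $L^2$ to a multiple of $\Phi$, and $\Omega_m$ covers the unit disc up to area $o(1)$.*

Assume (G2), and let $U$ be as in Lemma 4. In this subsection $o(1)$ refers to $L\to\infty$ followed by $\delta\to0$.

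On a dirty box $B$, let $\bar U$ be the mean of $U$. We have $\delta|B|\bar U^2\le2\int_{B\cap\mathcal F}U^2+2\int_B(U-\bar U)^2$. The Poincaré inequality and (17) therefore give

$$
\int_{\rm dirty}U^2\le C\delta\int|\nabla U|^2+C\delta^{-1}\int_{\mathcal F}U^2=o(1).\tag{21}
$$

Cut the torus into equal square windows with side between $1/\delta$ and $2/\delta$. By averaging over translations, we can arrange that the set within distance $3$ of the cuts carries at most $C\delta$ of $\int U^2$. Multiply $U$ by a $1$-Lipschitz cutoff that is $0$ within distance $2$ of the cuts and $1$ beyond distance $3$. The product is a sum of functions $U_j$, one in each window, and

$$
\sum_j\int U_j^2=1-o(1),\qquad\sum_j\int|\nabla U_j|^2\le E+o(1).\tag{22}
$$

By (21), we may discard windows of total mass $o(1)$ so that each remaining $U_j$ has only a fraction $o(1)$ of its mass on dirty boxes. By (G2) and Lemma 5, each remaining window satisfies

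$$
\int|\nabla U_j|^2\ge(j_0^2-o(1))\int U_j^2.\tag{23}
$$

If $E<j_0^2$, this contradicts (22) for small $\delta$. Thus, for every $E<j_0^2$,

$$
\Pr\big[R^2\ln\rho(\beta^*(L))>DE\big]\to1.\tag{24}
$$

Now take $E=j_0^2+\delta$. By (22) and (23), all but $o(1)$ of the mass lies in windows where (23) is an equality up to $o(1)\int U_j^2$. By Lemma 5, each such $U_j$ is within relative error $o(1)$ of a multiple of a translate of $\Phi$.

The corresponding unit disc meets the support of $U_j$, so it lies inside its window. The discs are therefore disjoint. Each is covered by clean boxes up to area $o(1)$, so its fraction of frustrated blocks is $o(1)$. With the amplitude estimate of Lemma 4, this proves Theorem 2 once we have the upper bound (27) below.

### 4.4 Instability caused by one unfrustrated disc

The matrix $M$ is not self-adjoint, so a trial vector does not by itself give an unstable eigenvalue. We pass to a self-adjoint matrix through the Ihara–Bass identity, following Watanabe and Fukumizu [22].

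The paramagnetic solution assigns consistent, strictly positive marginals to each block and each adjacent pair of blocks. Let $\mathcal V_x$ be the odd functions of $\sigma_x$, with the inner product given by the block marginal. Let $C_{yx}:\mathcal V_x\to\mathcal V_y$ be conditional expectation under the pair marginal. Then $C_{yx}^*=C_{xy}$ and $\|C_{yx}\|<1$.

In the variables $g_{x\to y}=\sum\psi_ev_e/\sum\psi_e\nu_e\in\mathcal V_y$, equation (2) becomes

$$
(\tilde Mg)_{x\to y}=C_{yx}\sum_{x'\ne y}g_{x'\to x}.
$$

The matrices $M$ and $\tilde M$ are products of the same two maps in opposite orders. They therefore have the same non-zero spectrum.

Write $\tilde M=\mathsf C\mathsf S-\mathsf I$, where $(\mathsf Sg)_x=\sum_yg_{y\to x}$, $(\mathsf Ch)_{x\to y}=C_{yx}h_x$ and $(\mathsf Ig)_{x\to y}=C_{yx}g_{y\to x}$. For $0\le z\le1$,

$$
\det(1-zM)=\det(1+z\mathsf I)\,\det\mathcal H(z),\qquad\mathcal H(z)=1-z\mathsf S(1+z\mathsf I)^{-1}\mathsf C .\tag{25}
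$$

The first factor does not vanish. Explicitly,

$$
(\mathcal H(z)h)_x=h_x-\sum_y(1-z^2C_{xy}C_{yx})^{-1}\big(zC_{xy}h_y-z^2C_{xy}C_{yx}h_x\big).
$$

So $\mathcal H(z)$ is self-adjoint and local, and $\mathcal H(0)=1$. If $\mathcal H=\mathcal H(1)$ has a negative direction, then (25) vanishes at some $z\in(0,1)$. In that case $M$ has the real eigenvalue $1/z>1$.

Identify each $\mathcal V_x$ with a fixed Euclidean space by multiplying by the square root of the block marginal. For the ferromagnet, (25) also holds between Fourier transforms. It shows that $\hat{\mathcal H}(0,\beta)$ is positive definite for $\beta<\beta_n$. It also shows that, near $(0,\beta_n)$, $\det\hat{\mathcal H}(k,\beta)$ is $1-\Lambda$ times a non-vanishing analytic function.

This determinant has a simple zero in $\beta$, because $\rho'>0$. The kernel of $\hat{\mathcal H}(0,\beta_n)$ is therefore one-dimensional. The lowest eigenvalue is then analytic, and equals $(c_2+o(1))(1-\Lambda)$ with $c_2>0$.

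Fix $E>j_0^2$ and choose $\beta$ with $R^2\ln\rho=DE$. Take the first-order Taylor polynomial in $k$ of a normalized analytic lowest eigenvector at $\beta_n$. Replace each $k_i$ by $\sin k_i$, and call the result $\zeta(k)$. Near $k=0$ it differs from the eigenvector at $\beta$ by $O(|k|^2+R^{-2})$. Consequently, for all $k\in[-\pi,\pi]^2$,

$$
\zeta(k)^*\hat{\mathcal H}(k,\beta)\zeta(k)=c_2D\big(|k|^2-ER^{-2}\big)+O(|k|^3+R^{-3}).\tag{26}
$$

For small $\delta$ there is a smooth $g_0$, supported in the disc of radius $1-3\delta$, with $\int|\nabla g_0|^2<E\int g_0^2$. Let $h$ be obtained from $g_0(x/R)$ by the Fourier multiplier $\zeta(k)$, which has range one. By (26), $\langle h,\mathcal H^{\rm F}h\rangle\le-cR^{-2}\langle h,h\rangle$ for large $L$.

Centre $h$ in the disc given by (G1), and gauge the couplings of that disc to $+1$. The $r$-th iterate of (1) sees only couplings within $r$ blocks. By Lemma 1(a), $\mathcal H$ and $\mathcal H^{\rm F}$ therefore differ by $O(e^{-c\delta R})$ on the support of $h$. So $h$ is a negative direction of $\mathcal H$. For every $E>j_0^2$ we conclude that

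$$
\Pr\big[R^2\ln\rho(\beta^*(L))\le DE\big]\to1.\tag{27}
$$

By (24) and (27), $R^2(\beta^*(L)-\beta_n)\to Dj_0^2/\rho'(\beta_n)$ in probability. Inserting (4) and (6) and converting to temperature gives (7). This completes the proofs of Theorems 1 and 2. $\square$

By (25), stability implies that $\mathcal H$ is positive definite. The law (7) therefore also holds for the temperature at which $\mathcal H$ first ceases to be positive definite. This second threshold does not refer to an update schedule.

## 5 Explicit Results at $n=1$ and $n=2$

At $n=1$, identity (25) gives $\Lambda=\xi\tanh\beta$ with $\xi+3/\xi=2\cos k_1+2\cos k_2$. Hence $\rho=3\tanh\beta$, $D=1/2$ and $\kappa_1=3/16$. For symmetric couplings, conventional belief propagation has the threshold

$$
T^*(L)=\frac2{\ln2}-\frac{3\pi j_0^2}{8(\ln2)^2}\,\frac{1+o(1)}{\log_2L}.\tag{28}
$$

Appendix C gives a closed expression for $\kappa_2$. Numerical evaluation yields the following values. The ferromagnetic thresholds agree with those of [1].

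| $n$ | $T_c^{(n)}$ | $\kappa_n$ | $b$ at $p=1/2$ |
|---|---|---|---|
| 1 | 2.885 | 3/16 | 14.2 |
| 2 | 2.656 | 0.319 | 20.5 |

By (6), each disc of Theorem 2 contains about $2\ln L/s(p)$ plaquettes, independently of $n$. Larger regions change the temperature at which the first domains appear, but not their asymptotic size or profile. Through $s(p)$, the coefficient $b$ inherits the Onsager singularity at $|1-2p|=\sqrt2-1$.

The limit is approached very slowly. At $p=1/2$ and $L=4096$, the radius given by (6) is less than three lattice spacings. Parameters fitted at such sizes need not be close to the values in the table.

## 6 Conclusion and outlook

For every fixed region size, we have proved the $1/\ln L$ law suggested by Zhou and Wang and identified both of its constants. At the level of the marginal modes, the first collective domains are almost unfrustrated discs with a Bessel profile.

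Several questions remain. Theorem 2 allows a mode to spread over more than one distant disc. We expect a single disc, as for random traps [14], but have not proved it. We have treated the paramagnetic solution reached from uniform messages and have not excluded other flip-symmetric solutions. The nonlinear fixed points below the threshold, and the regime in which $n$ grows with $L$, are also left open.

## Appendix A. Derivation of Lemma 1

**The tree of blocks.** The $r$-th iterate of (1) is a marginal of an Ising model on the computation tree of blocks [23], with free boundary conditions. For the ferromagnet, (K1) shows that its moments increase with $r$ and with $\beta$. Thus $\nu^{\rm F}$ exists for all $\beta$. Both $\nu^{\rm F}$ and $\rho$ are left-continuous in $\beta$.

For a path $\gamma$ of length $r$, let $G(\gamma)$ be the largest correlation, in the infinite ferromagnetic tree, between spins in the initial blocks of $e_0$ and $e_r$. By (K1), all correlations between these two blocks are comparable, with constants depending on $n$ and $\beta$. For $i$ in rod $e_0$ and $j$ in rod $e_r$, the correlation is $\langle\bar\nu^{\rm F}_{e_r}\tau_j,W^{\rm F}_\gamma(\nu^{\rm F}_{e_0}\tau_i)\rangle$. By Perron–Frobenius, the sum of $G(\gamma)$ over paths ending at a given edge is therefore comparable to $\rho^r$. In particular $\rho$ is non-decreasing.

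Sending the couplings inside blocks to infinity gives $G(\gamma)\le\tanh^r(n\beta)$, and (K1) also gives $G(\gamma)\ge(\tanh\beta)^{nr}$. Hence

$$
3\tanh^n\beta\le\rho\le3\tanh(n\beta),\qquad\sum_\gamma G(\gamma)^2\le C_\beta\,[\rho\tanh(n\beta)]^r .\tag{A1}
$$

**Even perturbations.** At $n=1$ even functions on a rod are constant, and this step is trivial. For $n\ge2$, a finite tree of blocks is a planar graph. Each rod with no stripe attached is an arc of its outer face.

Take two such rods in different blocks, joined by a path $\gamma$, and even subsets $A$ and $B$ of them. In the Pfaffian (K2) for $\langle\sigma_A\sigma_B\rangle$, the terms with no pair joining $A$ to $B$ sum to $\langle\sigma_A\rangle\langle\sigma_B\rangle$. Every other term has at least two such pairs. By (K1), the covariance is at most $CG(\gamma)^2$ in absolute value, for any signs.

Attaching a branch to the second rod multiplies the weight by an even function $g$ of its spins. After normalization, $g$ is bounded above and away from zero. The resulting change of $\langle\sigma_A\rangle$ is

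$$
{\rm Cov}(\sigma_A,g)/\langle g\rangle=O\big(G(\gamma)^2\big).\tag{A2}
$$

The same bound holds for its derivative with respect to $g$ in even directions. These bounds pass to limits of finite trees.

**Parts (a) and (b).** Let $I=\{\beta>0:\rho\tanh(n\beta)<1\}$. By (A1), this is a bounded interval containing all small $\beta$.

Take $\beta_+\in I$ and $\beta\le\beta_+$. Pass from one iterate to the next by attaching the new blocks one at a time. Apply (A1) and (A2), with $G$ evaluated at $\beta_+$. Successive iterates differ by at most $Ce^{-cr}$, which proves (a).

Now restrict (1) to translation-invariant even messages of the ferromagnet. At $\nu^{\rm F}$, the derivative of the $r$-th iterate is a sum over paths of the derivatives in (A2). For $\beta\in I$ it tends to zero, so $\nu^{\rm F}$ is linearly attracting. It continues analytically to an attracting fixed point for nearby $\beta$. The uniform messages remain in its basin, so the continuation is again $\nu^{\rm F}$. Thus $\nu^{\rm F}$ and $\rho$ are analytic on $I$, and $I$ is open.

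At the right endpoint of $I$ we have $\rho\ge1/\tanh(n\beta)>1$. By left-continuity we can choose $\beta_+\in I$ with $\rho(\beta_+)>1$. Since $\rho\to0$ as $\beta\to0$, there is $\beta_n<\beta_+$ with $\rho(\beta_n)=1$.

It remains to show $\rho'>0$. Use the random-cluster representation on a finite tree, and let $X$ indicate that two given vertices are connected. Then

$$
\partial_\beta\mathbb EX=\frac{2}{1-e^{-2\beta}}\,{\rm Cov}(X,N),
$$

where $N$ counts open edges. For a stripe $S$ separating the two vertices, let $N_S$ count its open edges. The function $N_S-1_{N_S>0}$ is increasing, so FKG gives

$$
{\rm Cov}(X,N_S)\ge{\rm Cov}(X,1_{N_S>0})=\mathbb EX\,\Pr[N_S=0]\ge e^{-2n\beta}\,\mathbb EX .
$$

The other edges contribute non-negatively. Summing over $r$ separating stripes gives $\partial_\beta\ln\mathbb EX\ge2re^{-2n\beta}$. Integrating in $\beta$, passing to the infinite tree and summing over paths yields $(\ln\rho)'\ge2e^{-2n\beta}$.

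**Part (c).** Suppose that $\hat M(k)$ has an eigenvalue $\rho e^{i\alpha}$. By Wielandt's equality case of the Perron–Frobenius theorem, $\hat M(k)$ is diagonally similar to $e^{i\alpha}\hat M(0)$. Comparing diagonal entries gives $e^{-ik\cdot d}=e^{i\alpha}$ for all four directions. So $k=0$ or $(\pi,\pi)$.

The eigenvalue $\Lambda$ is analytic and invariant under a quarter turn of $k$. Its expansion has no linear term and an isotropic quadratic term. Normalizing $\hat M(0)$ by its Perron vector gives a finite irreducible Markov chain. The number $2D$ is the asymptotic variance per step of the horizontal displacement along this chain, and the mean displacement is zero. Such a variance vanishes only if the displacement sums to zero around every cycle of the chain. A straight horizontal step that keeps the internal state is a cycle with non-zero displacement. Hence $D>0$. $\square$

## Appendix B. Derivation of Lemma 5

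Choose $\epsilon_m\to0$ with $\int_{\Omega_m^c}g_m^2\le\epsilon_m^4$, and put $h_m=(g_m-\epsilon_m)_+$. The open set $O_m=\{h_m>0\}$ has area at most $|\Omega_m|+\epsilon_m^2$. Moreover

$$
\int(g_m-h_m)^2\le\epsilon_m^2|\Omega_m|+\epsilon_m^4,\qquad|\nabla h_m|\le|\nabla g_m| .
$$

The first claim now follows from (K4).

If $\int|\nabla g_m|^2\to j_0^2$, then (K4) forces $|O_m|\to\pi$. After translations, it also forces $|O_m\triangle B|\to0$ for the unit disc $B$. The $h_m$ are bounded in $H^1$, hence in $L^4$, so their $L^2$ mass outside $B$ tends to zero.

By Rellich's theorem, every subsequence has a further subsequence that converges in $L^2$. The limit is non-negative, lies in $H_0^1(B)$, has norm one and has energy at most $j_0^2$. It is therefore the normalized $\Phi$. Finally $\int_{\Omega_m^c}\Phi^2\to0$ and $\Phi>0$ on $B$, so $|B\setminus\Omega_m|\to0$. $\square$

## Appendix C. The stiffness at $n=2$

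Put $t=\tanh\beta$. At the paramagnetic solution of the ferromagnet, each square or stripe region is a ring of four spins. The hyperbolic tangents of its effective couplings are $(t_1,t_1,t_1,t_1)$ for a square and $(t_2,t,t_2,t)$ for a stripe, where

$$
t_1=\frac{t+t^2t_2}{1+t^3t_2},\qquad t_2=\frac{t+t_1^3}{1+t\,t_1^3}.
$$

The two spins of a rod have correlation $\chi=(t_1+t_1^3)/(1+t_1^4)$. For a ring with values $(u,v,u,v)$, the inverse spin covariance matrix has the four eigenvalues $g(\pm u,\pm v)$, with

$$
g(u,v)=\frac{1+u^2v^2}{(1+u)(1+v)(1+uv)} .
$$

A minus sign means that the eigenvector changes sign across the corresponding bonds.

An odd function of two spins is linear. A solution of $Mv=v$ therefore adds fields $h^\alpha$ to each region $\alpha$. Consistency gives common magnetizations $m=\Gamma_\alpha h^\alpha$, where $\Gamma_\alpha$ is the spin covariance matrix of the region. At each vertex, the fields of the square and of the two stripes sum to those of the two rods. With the counting numbers $c_\alpha=1$ for squares and stripes and $c_\alpha=-1$ for rods, this gives

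$$
\sum_\alpha c_\alpha\Gamma_\alpha^{-1}m=0 .
$$

Take wave vector $(k,0)$, with values $m_1,m_2$ on the two columns of a block. Per vertex, the quadratic form of this matrix is

$$
\tfrac12h_0\big(|m_1|^2+|m_2|^2\big)+\tfrac14K_1|m_1-m_2|^2+\tfrac14K_2|m_2-e^{ik}m_1|^2 ,
$$

where

$$
\begin{aligned}
h_0&=g(t_1,t_1)+2g(t_2,t)-\frac2{1+\chi},\\
K_1&=g(-t_1,t_1)-g(t_1,t_1)+g(-t_2,t)-g(t_2,t)-\frac{2\chi}{1-\chi^2},\\
K_2&=g(t_2,-t)-g(t_2,t).
\end{aligned}
$$

Near $k=0$ and $h_0=0$, the form is degenerate when $h_0=-K_1K_2k^2/[4(K_1+K_2)]+O(k^4)$. On the other hand, $\Lambda=1$ means $\beta-\beta_2=\kappa_2k^2/4+o(k^2)$. Therefore

$$
h_0(\beta_2)=0,\qquad\kappa_2=\frac{K_1K_2}{(K_1+K_2)\,|h_0'(\beta_2)|}.
$$

Numerically $\beta_2\approx0.37646$, $t_1\approx0.4056$ and $t_2\approx0.4164$. These give $K_1\approx0.912$, $K_2\approx0.864$ and $h_0'(\beta_2)\approx-1.390$, so $\kappa_2\approx0.319$.
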